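# The RMIL conjugate gradient method and its spectral variants have the worst-case order of steepest descent on quadratics

Claude

*Autonomous unpublished manuscript*

**Abstract:** The RMIL conjugate gradient method and its spectral variants SRMIL and SMRMIL have been studied mainly for their global convergence. This paper determines their worst-case order on strictly convex quadratics with large condition number $\kappa$. Under the exact line search, the three methods coincide and need $\Theta(\kappa\log(1/\epsilon))$ iterations in the worst case, already in three variables. For the spectral variants, the same holds under every sufficiently accurate line search. If one eigenvalue tends to infinity while the others are fixed and not all equal, a lower bound of this order holds under the exact line search for almost every fixed initial gradient. When the smallest, second largest and largest eigenvalues become widely separated, the worst-case speed under the exact line search tends to $\psi^7\approx7.159$ times that of steepest descent, where $\psi^3=\psi+1$. With other constants, the results persist for any positive weight of the RMIL denominator in a convex combination with the Polak-Ribière-Polyak denominator.

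**Keywords:** unconstrained optimization; RMIL method; spectral conjugate gradient methods; iteration complexity; sharp convergence rate

**Mathematics Subject Classification:** 65K10, 90C30, 90C60

## 1. Introduction

Conjugate gradient methods are a standard tool for the problem

$$\min f(x),\quad x\in\mathbb R^n, \tag{1.1}$$

with a smooth objective $f$. They originate in the work of Hestenes and Stiefel [1] on linear systems and of Fletcher and Reeves [2] on nonlinear functions. With $g_k=\nabla f(x_k)$ and $y_{k-1}=g_k-g_{k-1}$, the iteration reads

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_1=-g_1,\qquad d_k=-g_k+\beta_kd_{k-1}\quad(k\ge2). \tag{1.2}$$

The parameters of [1], [2] and of Polak, Ribière and Polyak [3, 4] are

$$\beta_k^{\rm HS}=\frac{g_k^Ty_{k-1}}{d_{k-1}^Ty_{k-1}},\qquad \beta_k^{\rm FR}=\frac{\|g_k\|^2}{\|g_{k-1}\|^2},\qquad \beta_k^{\rm PRP}=\frac{g_k^Ty_{k-1}}{\|g_{k-1}\|^2}.$$

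Let $f$ be quadratic, with Hessian eigenvalues $0<\lambda_1\le\dots\le\lambda_n$ and $\kappa=\lambda_n/\lambda_1$. Under the exact line search, all three parameters give the linear conjugate gradient method. That method terminates finitely, reduces the error by a factor $\epsilon$ in $O(\sqrt\kappa\log(1/\epsilon))$ iterations, and removes an isolated large eigenvalue at the cost of one step. Steepest descent, in contrast, has the worst-case factor $((\kappa-1)/(\kappa+1))^2\approx e^{-4/\kappa}$ per step [5].

Rivaie et al. [6] replaced the PRP denominator by $\|d_{k-1}\|^2$. Their RMIL method has led to many variants and applications [7–11]. Recently, Cai, Yue and Mo [12] introduced the spectral variants SRMIL and SMRMIL and proved their global convergence under the standard Wolfe and Armijo line searches. However, RMIL does not reduce to the linear method on quadratics. To our knowledge, it has not been determined whether it keeps the advantages just listed.

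The closest results on slow convergence concern other methods. Crowder and Wolfe [13] and Powell [14] showed that the classical method can lose termination on a quadratic when $d_1\ne-g_1$. Das Gupta et al. [15] computed smooth strongly convex examples on which a few PRP or FR steps are no better than steepest descent. Kuruzov et al. [16] proved a lower bound of order $\kappa\log(1/\epsilon)$ for the plane-search form of conjugate gradients on nonquadratic functions. In the present paper the objective is quadratic and $d_1=-g_1$.

We prove the following results. Unless stated otherwise, the line search is exact, so that RMIL, SRMIL and SMRMIL coincide.

1. For every Hessian with an eigenvalue in $[2\lambda_1,\eta_0\lambda_n]$, where $\eta_0>0$ is an absolute constant, some starting point requires $\Omega(\kappa\log(1/\epsilon))$ iterations. For the spectral variants, this holds for all steps of relative accuracy $\eta_0$. The order is tight (Theorem 3.1 and Corollary 3.1).
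2. If $\lambda_n\to\infty$ and the other eigenvalues are fixed and not all equal, the same slowdown occurs for every fixed initial gradient outside an explicit null set (Theorem 3.2).
3. As $\lambda_1/\lambda_{n-1}\to0$ and $\lambda_{n-1}/\lambda_n\to0$, the worst-case asymptotic factor is $\exp(-(4\psi^7+o(1))/\kappa)$, where $\psi\approx1.3247$ is the real root of $\psi^3=\psi+1$ (Corollary 4.1).

Following Akaike's treatment of steepest descent [17], we normalize the iterates and study the resulting dynamical system. Its zigzag orbit turns out to be unstable, so the lower bounds need global arguments.

Section 2 describes the methods. Section 3 establishes their order of convergence, and Section 4 the sharp constant. Section 5 applies the result to a quadratic model from image denoising.

## 2. Motivation and algorithms

The parameters of [6] and [7] are

$$\beta_k^{\rm RMIL}=\frac{g_k^Ty_{k-1}}{\|d_{k-1}\|^2},\qquad \beta_k^{\rm MRMIL}=\frac{g_k^T(y_{k-1}-d_{k-1})}{\|d_{k-1}\|^2}.$$

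The truncated RMIL+ method [8, 9] uses $\beta_k^{\rm RMIL}$ when $0\le g_k^Tg_{k-1}\le\|g_k\|^2$, and zero otherwise. Cai et al. [12] avoid the truncation by using the spectral direction of Zhang, Zhou and Li [18],

$$d_k=-\Big(1+\beta_k\frac{g_k^Td_{k-1}}{\|g_k\|^2}\Big)g_k+\beta_kd_{k-1}, \tag{2.1}$$

for which $g_k^Td_k=-\|g_k\|^2$.

The denominator $\|d_{k-1}\|^2$ is what bounds the directions in their convergence proof. To isolate its effect, we consider

$$\beta_k=\frac{g_k^T(y_{k-1}-\nu d_{k-1})}{(1-\gamma)\|g_{k-1}\|^2+\gamma\|d_{k-1}\|^2},\qquad 0<\gamma\le1,\quad \nu\in\{0,1\}. \tag{2.2}$$

For $\gamma=1$, the choices $\nu=0$ and $\nu=1$ give SRMIL and SMRMIL. Under the exact line search, $\nu$ has no effect and (2.1) becomes (1.2). Then $\gamma=1$ is RMIL, and the excluded value $\gamma=0$ is PRP.

The standard Wolfe conditions are

$$f(x_{k+1})\le f(x_k)+\rho\alpha_kg_k^Td_k,\qquad g_{k+1}^Td_k\ge\sigma g_k^Td_k,\qquad 0<\rho<\sigma<1. \tag{2.3}$$

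We call a step *$\eta$-accurate* if

$$|g_{k+1}^Td_k|\le\eta\,|g_k^Td_k|. \tag{2.4}$$

Exact steps and strong Wolfe steps with $\sigma\le\eta$ are $\eta$-accurate.

**Algorithm 1.** The spectral RMIL family

- **Step 0.** Choose $x_1$, $\gamma$ and $\nu$. Put $d_1=-g_1$ and $k=1$.
- **Step 1.** Stop if $g_k=0$. Otherwise, if $k\ge2$, form $d_k$ from (2.1) and (2.2).
- **Step 2.** Find $\alpha_k$ by the chosen line search and put $x_{k+1}=x_k+\alpha_kd_k$.
- **Step 3.** Increase $k$ by one and go to Step 1.

The parameter $\gamma$ is fixed throughout, and all constants may depend on it.

## 3. Convergence analysis

We use two assumptions. The first is in force from now on, and the second only where stated.

**(A1)** $f(x)=\frac12x^TAx-b^Tx$, where $A$ is symmetric with eigenvalues $0<\lambda_1\le\dots\le\lambda_n=L$.

**(A2)** For a given $\eta\in(0,1)$, we have $\lambda_{n-1}\le\eta L$, and all steps are $\eta$-accurate.

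We work in an orthonormal eigenbasis and write $A=\operatorname{diag}(B,L)$. A hat denotes the first coordinate, which belongs to $\lambda_1$. Choosing $x_1$ is equivalent to choosing $g_1$, and all $g_k,d_k$ stay in any invariant subspace containing $g_1$. Put

$$E_k=f(x_k)-\min f=\tfrac12g_k^TA^{-1}g_k,\qquad G_k=\|g_k\|^2,\qquad T_k=\frac{\|d_k\|^2}{G_k}-1\ge0,$$

with $E_k=0$ after termination. The denominator in (2.2) equals $G_{k-1}(1+\gamma T_{k-1})$ and lies between $\gamma\|d_{k-1}\|^2$ and $\|d_{k-1}\|^2$.

We begin with two elementary facts. The first is a quantitative form of the argument in [12].

**Lemma 3.1.** *(i) Under the Wolfe conditions (2.3),*
$$E_{k+1}\le\Big(1-\frac{\gamma^2\rho(1-\sigma)}{5\kappa}\Big)E_k.$$
*(ii) Under the exact line search, $g_{k+1}^Tg_k\le0$ at every step, with strict inequality for $k\ge3$. Hence Algorithm 1 either stops within two steps or never stops.*

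*Proof.* (i) For $k\ge2$, (2.1) and (2.2) give
$$\sqrt{T_k}\le\frac{|\beta_k|\|d_{k-1}\|}{\|g_k\|}\le\frac1\gamma\Big(2+\frac{\|g_k\|}{\|g_{k-1}\|}\Big).$$
Since $\min\{G_k,G_{k-1}\}\ge2\lambda_1E_k$, we get $G_k/(1+T_k)\ge\gamma^2\lambda_1E_k/5$. This also holds for $k=1$. The second Wolfe condition gives $\alpha_k\ge(1-\sigma)/(L(1+T_k))$, and the first gives $E_k-E_{k+1}\ge\rho\alpha_kG_k$.

(ii) Clearly $g_2^Tg_1=0$. For $k\ge2$, we have $d_{k-1}^Ty_{k-1}=G_{k-1}$, so
$$\alpha_{k-1}d_k^TAd_{k-1}=d_k^Ty_{k-1}=-\gamma\beta_kT_{k-1}G_{k-1}.$$
Using $g_k=\beta_kd_{k-1}-d_k$, we obtain
$$g_{k+1}^Tg_k=\beta_k\alpha_kd_k^TAd_{k-1}=-\gamma\frac{\alpha_k}{\alpha_{k-1}}\beta_k^2T_{k-1}G_{k-1}\le0.$$
Therefore $\beta_k>0$ and $T_k>0$ whenever $k\ge2$ and $g_k\neq0$. This gives strictness for $k\ge3$. □

We next introduce normalized variables. Let $g=(h,\xi)$ and $d=(p,\zeta)$, with $h,p\in\mathbb R^{n-1}$, satisfy $g^Td=-\|g\|^2$, $h\ne0$ and $\zeta\ne0$. Put

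$$a=-\frac{\xi\operatorname{sgn}\zeta}{\|h\|},\qquad v=\frac{|\zeta|}{\|h\|},\qquad m=-\frac{p^Th}{\|h\|^2}.$$

The *state* of the pair is $s=(u,c,\chi)$, where

$$u=a-v,\qquad c=\frac mv,\qquad \chi=\frac{\|p+mh\|^2}{(m^2+v^2)\|h\|^2}.$$

The relation $g^Td=-\|g\|^2$ reads $m+av=1+a^2$. It implies

$$v(a+c)=1+a^2,\qquad v(c-u)=1+u^2,\qquad \frac{\|d\|^2}{\|g\|^2}-1=T(s):=u^2+\chi(1+u^2). \tag{3.1}$$

Thus $c>u$, and $a,v,m$ are continuous functions of $s$. We write $s_k$ for the state of $(g_k,d_k)$. Let

$$\mathcal D=\{s:c>0,\ \chi\ge0,\ T(s)>0\},\quad \mathcal P=\{s\in\mathcal D:c>u\},\quad \Sigma=\{s\in\mathcal D:u=0\}.$$

If $h,\xi,q$ are nonzero and $q\perp h$, then

$$g=(h,\xi),\quad d=-g+(q,0)\quad\text{has the state}\quad\Big(0,\frac{\|h\|}{|\xi|},\frac{\|q\|^2}{\|g\|^2}\Big)\in\Sigma. \tag{3.2}$$

Define $\Phi:\mathcal D\to\mathcal P$, $\Phi(s)=(u_+,c_+,\chi_+)$, by

$$u_+=\frac{c}{1+\gamma T},\qquad c_+=u_++\frac{1+u_+^2}{\gamma Tu_+},\qquad \chi_+=\frac{\chi u_+^2}{1+u_+^2}. \tag{3.3}$$

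Direct substitution gives

$$a_+=c,\qquad T_+=u_+^2(1+\chi),\qquad c\,c_+=1+\frac{1+c^2}{\gamma T}. \tag{3.4}$$

**Lemma 3.2.** *Let $K\subset\mathcal P$ be compact, and let (A2) hold with $\eta$ sufficiently small, depending on $K$. If $s_k=s\in K$, then $s_{k+1}$ is defined and belongs to $\mathcal P$. Moreover, uniformly on $K$,*
$$s_{k+1}=\Phi(s)+O(\eta),\qquad L\alpha_k=\frac{a+c}v+O(\eta),$$
$$\beta_{k+1}m_k=cu_++O(\eta),\qquad m_{k+1}=1+cu_++O(\eta).$$

*Proof.* By scaling and reflection, assume $L=1$, $\|h\|=1$, $g_k=(h,a)$ and $d_k=(p,-v)$. The following equalities hold up to $O(\eta)$.

We have $d_k^TAd_k=v^2$. By (2.4) and (3.1), $\alpha_k=(1+a^2)/v^2=(a+c)/v$. Hence $g_{k+1}=(h,-c)$ and
$$\beta_{k+1}=\frac{c(a+c)}{(1+a^2)(1+\gamma T)}=\frac{u_+}{v}.$$
Therefore
$$d_{k+1}=\Big(-(1+cu_+)h+\frac{u_+}v(p+mh),\ c-u_+\Big).$$
The last entry equals $\gamma Tu_+$, which is positive and bounded away from zero on $K$. So $a_{k+1}=c$, $v_{k+1}=c-u_+$ and $m_{k+1}=1+cu_+$. Together with $(1+cu_+)^2+(c-u_+)^2=(1+c^2)(1+u_+^2)$, this yields (3.3). □

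The step lengths are thus $O(1/L)$ as long as the state stays in a compact subset of $\mathcal P$. The next two lemmas show that the orbits of $\Phi$ cannot escape.

**Lemma 3.3.** *For all $s\in\mathcal D$ and $j\ge1$, the $\chi$-coordinate of $\Phi^{j+1}(s)$ is at most $(8\gamma^3j)^{-1/2}$.*

*Proof.* The plane $\chi=0$ is invariant, so assume $\chi>0$. For $u>0$ put
$$Q(s)=\gamma\chi(c-u)/u.$$
If $s=\Phi(s_-)$, then (3.3) gives $Q(s)=\chi_-/T_-\le1$, that is, $c\le u(1+\gamma\chi)/(\gamma\chi)$. Also
$$1+\gamma T\ge(1+\gamma\chi)(1+\gamma u^2)\ge2\sqrt\gamma\,u(1+\gamma\chi).$$
Hence $u_+\le1/(2\gamma^{3/2}\chi)$ and $\chi_+^{-1}\ge\chi^{-1}+4\gamma^3\chi$. Squaring shows that $\chi^{-2}$ grows by at least $8\gamma^3$ at every step after the first. □

**Lemma 3.4.** *There is a compact set $K_0\subset\mathcal P$ such that, for every $s\in\mathcal D$, some iterate $\Phi^j(s)$ with $j\ge1$ lies in $K_0$.*

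*Proof.* It suffices to find such a compact set in $\mathcal D$ and take its image under $\Phi$. In this proof, indices refer to an orbit of $\Phi$. By Lemma 3.3, we may discard finitely many terms and assume $u_k>0$ and $\chi_k\le1$ for all indices used. With $w_k=c_k/u_k-1$, we have

$$u_{k+1}=\frac{u_k(1+w_k)}{1+\gamma T_k},\qquad w_k=\frac{1+u_k^2}{\gamma T_{k-1}u_k^2},\qquad T_k=u_k^2(1+\chi_{k-1}). \tag{3.5}$$

We first follow three steps from a point where $t=u_k$ is small and $w_k\le18/\gamma$. The symbol $\asymp$ denotes equality up to bounded positive factors. By (3.3) and (3.5), $u_{k+1}\asymp t$, $w_{k+1}\asymp t^{-4}$ and $\chi_{k+2}\le\chi_{k+1}=O(t^4)$. Consequently,

$$u_{k+2}=\frac{(1+u_{k+1}^2)(1+O(t^4))}{\gamma T_ku_{k+1}(1+\gamma T_{k+1})}\asymp t^{-3},\qquad u_{k+3}=\frac{(1+\gamma T_{k+1})(1+O(t^4))}{\gamma^2T_{k+1}u_{k+2}}\asymp t, \tag{3.6}$$

and $w_{k+3}=O(t^4)$.

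Call an index $k$ *aligned* if $w_k\le u_k^3$ and $\chi_{k-1}\le u_k^3$. For small $t$, the index $k+3$ is aligned. If $k$ itself is aligned, then $u_{k+1}=t(1-\gamma t^2+O(t^3))$, and (3.6) becomes

$$u_{k+3}=\frac t\gamma\big(1+(3\gamma-1)t^2+O(t^3)\big).$$

For $\gamma=1$ this is $t+2t^3+O(t^4)$. Hence, for every $\gamma\in(0,1]$, there is $\delta\in(0,1/2]$ with the following property.

($*$) If $u_k\le\delta$ and $w_k\le18/\gamma$, then $u_{k+3}\le1$ and $k+3$ is aligned. If $k$ is also aligned, then $u_{k+3}\ge u_k+u_k^3$.

**Case I:** $u_k\ge\delta/3$ for all large $k$. Then (3.5) bounds $w_k$ in terms of $\delta$, and $u_{k+1}\le(1+w_k)/(2\sqrt\gamma)$. The orbit therefore enters a fixed compact subset of $\mathcal D$.

**Case II:** $u_j<\delta/3$ for arbitrarily large $j$. Fix such an index. By (3.5), $u_k\ge u_{k-1}/(1+2u_{k-1}^2)$ for every $k$. So if $u_k\le1\le u_{k-1}$, then $u_ku_{k-1}\ge1/3$ and $w_k\le18/\gamma$.

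If $u_{j-1}\ge1$, it follows that ($*$) applies at $k=j$. If $u_{j-1}<1$, then $u_{j-1}\le3u_j<\delta$. In that case $u_{j-2}\ge1$, since otherwise (3.5) would give $u_j>1/6$. So ($*$) applies at $k=j-1$.

The numbers $u_{k+3},u_{k+6},\dots$ now increase by at least $u_{k+3}^3$ each time until they exceed $\delta$. At that aligned index, $\delta<u\le1$, $u<c\le2u$ and $\chi\le1$. This again lies in a fixed compact subset of $\mathcal D$. □

We now pass from states to function values. Put $V(s)=c(a+c)$, which is positive on $\mathcal P$.

**Lemma 3.5.** *Let $K\subset\mathcal P$ be compact, let $R>0$, and let (A2) hold with $\eta$ sufficiently small. Suppose that $s_k\in K$ for all $k\ge l$, that $\hat g_l\ne0$, and that $|\hat d_l|\le R|\hat g_l|$. Then*
$$E_k\ge\frac{\hat g_l^2}{4\lambda_1}\exp\Big(-\frac2\kappa\sum_{j=l}^{k-1}\big(V(s_j)+C'\eta\big)\Big),\qquad k\ge l.$$
*The constant $C'$ and the threshold for $\eta$ depend only on $K$ and $R$.*

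*Proof.* Put $r_k=-\hat d_k/\hat g_k$ and $\delta_k=r_k/m_k-1$. Then $\hat g_{k+1}=(1-\lambda_1\alpha_kr_k)\hat g_k$, where $\lambda_1\alpha_k=O(1/\kappa)=O(\eta)$. As long as $|\delta_k|\le|\delta_l|+1$, we have $\hat g_{k+1}\neq0$, and (2.1) gives $r_{k+1}=1+\beta_{k+1}r_k+O(\eta)$. By Lemma 3.2,
$$|\delta_{k+1}|\le q|\delta_k|+O(\eta),\qquad q=\max_K\frac{cu_+}{1+cu_+}<1.$$
For small $\eta$, the bound on $\delta_k$ therefore persists, and $\delta_k=O(q^{k-l}+\eta)$. Since $L\alpha_km_k=V(s_k)+O(\eta)$,
$$\log\frac{\hat g_{k+1}}{\hat g_k}=-\frac1\kappa\big(V(s_k)+O(q^{k-l}+\eta)\big).$$
The geometric terms contribute $O(1/\kappa)=O(\eta)$ in total. Summation and $E_k\ge\hat g_k^2/(2\lambda_1)$ finish the proof. □

**Lemma 3.6.** *There is a constant $C$, depending only on $\gamma$, with the following property. Let $K\subset\mathcal P$ be compact, let $R>0$, and let (A2) hold with $\eta$ sufficiently small, depending on $K$ and $R$. If $s_l\in K$, $\hat g_l\neq0$ and $|\hat d_l|\le R|\hat g_l|$ for one index $l$, then*
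$$E_k\ge\frac{\hat g_l^2}{8\lambda_1}\,e^{-Ck/\kappa},\qquad k\ge1.$$

*Proof.* We use a compactness argument familiar from dissipative systems [19]. Fix an open neighborhood $U$ of $K_0$ in $\mathcal P$ with compact closure $\overline U\subset\mathcal P$.

For $s\in K$, choose $j\ge1$ with $\Phi^j(s)\in U$, and a compact neighborhood in $\mathcal P$ of $\{s,\dots,\Phi^j(s)\}$. By Lemma 3.2, for small $\eta$, a run whose state is close enough to $s$ stays in this neighborhood for $j$ steps and then lies in $U$.

A finite covering of $K$ now gives an integer $N$, a compact set $K'\subset\mathcal P$ and a threshold for $\eta$. Below this threshold, every run with a state in $K$ lies in $U$ after between $1$ and $N$ further steps, and stays in $K'$ meanwhile.

Apply the same argument to $\overline U$. It gives a compact set $K_1\subset\mathcal P$, independent of $K$, that a run never leaves after visiting $U$. So $s_k\in K'\cup K_1$ for $k\ge l$, and $s_k\in K_1$ for $k\ge l+N$.

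In Lemma 3.5, the first $N$ terms contribute $O(\eta)$ to the exponent. The claim follows for $k\ge l$ with $C=2\max_{K_1}V+1$. For $k<l$, use $E_k\ge E_l\ge\hat g_l^2/(2\lambda_1)$. □

It remains to show that the start $d_1=-g_1$ leads into $\mathcal P$.

**Theorem 3.1.** *There are constants $\eta_0,C>0$, depending only on $\gamma$, with the following property. If $A$ has an eigenvalue $\lambda\in[2\lambda_1,\eta_0\lambda_n]$, then there is a point $x_1$, different from the minimizer, from which every run of Algorithm 1 with $\eta_0$-accurate steps satisfies*
$$E_k\ge\tfrac1{128}\,e^{-Ck/\kappa}E_1,\qquad k\ge1.$$

*Proof.* Restrict to three eigenvectors, so that $A=\operatorname{diag}(\lambda_1,\lambda,L)$ and (A2) holds with $\eta=\eta_0$. Take $g_1=(1,1,\lambda/L)$, and put $r=(\lambda-\lambda_1)/(\lambda+\lambda_1)\in[1/3,1]$. Then $\alpha_1=2(1+O(\eta))/(\lambda_1+\lambda)$, so
$$g_2=(r,-r,-1-r)+O(\eta),\qquad d_2=-g_2-\tfrac12G_2\,(1,1,0)+O(\eta).$$
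By (3.2), for small $\eta$ the state $s_2$ lies in a fixed compact subset of $\mathcal P$. Moreover, $\hat g_2\ge1/4$, $\hat d_2$ is bounded, and $E_1\le1/\lambda_1$. Lemma 3.6 with $l=2$ gives the result. □

**Corollary 3.1.** *For all sufficiently large $\kappa$ and all $\epsilon\le2^{-14}$, the worst-case number of iterations needed for $E_k\le\epsilon E_1$, over quadratics with condition number $\kappa$ in any dimension $n\ge3$, is $\Theta(\kappa\log(1/\epsilon))$. This holds for the exact line search, and for every line search with $\eta$-accurate steps where $\eta\le\min\{\eta_0,1/2\}$.*

*Proof.* On a quadratic, such steps satisfy (2.3) with $\rho=1/4$ and $\sigma=1/2$. Combine Lemma 3.1(i) with Theorem 3.1 for $\lambda=2\lambda_1$. □

The next theorem shows that the starting point need not be specially chosen.

**Theorem 3.2.** *Fix a symmetric positive definite matrix $B$ and a vector $g_1=(h,\xi)$. Suppose that $\xi\ne0$, that $h$ is not an eigenvector of $B$, and that $h$ is not orthogonal to the lowest eigenspace of $B$. Then there are $\theta,L_0>0$, depending on $B$ and $g_1$, such that for $A=\operatorname{diag}(B,L)$ with $L\ge L_0$, the exact line search gives*
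$$E_k\ge\theta\,e^{-Ck/\kappa}E_1,\qquad k\ge1.$$
*The constant $C$ depends only on $\gamma$.*

*Proof.* Normalize $\|h\|=1$, and choose the eigenbasis so that $\hat h\ne0$. Put
$$\tau=\xi^{-2},\quad \omega=\frac1{1+\gamma\tau}\in(0,1),\quad \bar\lambda=h^TBh,\quad h'=h-\frac{Bh}{\bar\lambda},\quad r=\|h'\|>0.$$
Then $h'\perp h$ and $h'^TBh=-\bar\lambda r^2$. We compute limits as $L\to\infty$.

The first step gives $L\alpha_1\to1+\tau$, and hence
$$g_2\to(h,-1/\xi),\qquad\beta_2\to\tau,\qquad d_2\to(-(1+\tau)h,0),\qquad T_2\to\tau.$$
Since $T_1=0$, the first two steps are linear conjugate gradient steps. Thus $d_2\perp Ag_1$ and $g_3\perp g_1,Ag_1$. It follows that $d_3\perp Ag_1$ and $g_4\perp g_1$.

The relation $d_2\perp Ag_1$ gives $\zeta_2=O(1/L)$, so $\alpha_2\to1/((1+\tau)\bar\lambda)$. Using $g_3\perp g_1$ for the last coordinate, we obtain
$$g_3\to(h',0),\qquad d_3\to(p,0),\qquad p=-h'-\omega r^2h.$$
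In the same way $\zeta_3=O(1/L)$, and so
$$\alpha_3\to\alpha=\frac{r^2}{p^TBp},\qquad g_4\to\Big(h'',-\frac{h^Th''}{\xi}\Big),\qquad h''=h'+\alpha Bp.$$
Here $h^Th''=\alpha\bar\lambda(1-\omega)r^2>0$, so both parts of the limit of $g_4$ are nonzero. Also $h''\perp p$, and $\beta_4$ has a positive limit by Lemma 3.1(ii). By (3.2), $s_4$ converges to a point of $\Sigma$.

Finally, we check that $\hat h''\ne0$. Put $t=1-\lambda_1/\bar\lambda\in(0,1)$. The Cauchy-Schwarz inequality for the form $B-\lambda_1I$, applied to $h$ and $h'$, gives $t\,h'^TBh'/r^2\ge t\lambda_1+\bar\lambda r^2$. Since $1/\alpha=h'^TBh'/r^2-(2\omega-\omega^2)\bar\lambda r^2$, we find
$$\frac{\hat h''}{\alpha\hat h}=\frac t\alpha-\lambda_1(t+\omega r^2)\ge\bar\lambda r^2(1-\omega)(1-\omega t)>0.$$
Thus Lemma 3.6 applies with $l=4$ for all large $L$. Since $E_1$ stays bounded, the theorem follows. □

**Remark 3.1.** If $B$ is not a multiple of the identity, the excluded vectors $g_1$ form a null set. On the problems of Theorem 3.2, PRP terminates within $n$ steps.

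The truncated RMIL+ method is also insensitive to $L$. By Lemma 3.1(ii), it restarts every three steps under the exact line search. Each cycle begins with two linear conjugate gradient steps, which multiply the error by at most $((\lambda_{n-1}-\lambda_1)/(\lambda_{n-1}+\lambda_1))^2$ [5]. Removing the truncation can therefore increase the iteration count by an unbounded factor.

## 4. The sharp convergence rate

The line search is exact throughout this section. Let $\psi>1$ be the root of $\psi^3=\psi+\gamma$, and put

$$S=\frac{\psi+1}{\psi-1}=\frac{\psi(1+\psi)^2}{\gamma}. \tag{4.1}$$

For $\gamma=1$, we have $\psi+1=\psi^3$, so $S=\psi^7=7.159\ldots$

**Theorem 4.1.** *For every $\delta\in(0,4S)$ there are an integer $N\ge1$ and $\eta_1>0$ such that, if $\lambda_{n-1}\le\eta_1\lambda_n$, every run with the exact line search satisfies*
$$E_{k+N}\le e^{-(4S-\delta)N/\kappa}E_k,\qquad k\ge1.$$

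*Proof.* Suppose not. Fix a large $N$. For arbitrarily small $\eta$, there is then a run satisfying (A2) with $N$ consecutive steps that violate the inequality. Number the corresponding iterates $0,\dots,N$, and scale so that $L=1$ and $2\lambda_1E_0=1$. Then

$$\sum_{j=0}^{N-1}\alpha_jG_j=2(E_0-E_N)\le(4S-\delta)N. \tag{4.2}$$

We first show that these slow steps take place in a compact set of states. Call a quantity *moderate* if it lies in $[N^{-C_1},N^{C_1}]$ for all small $\eta$, with an exponent $C_1$ independent of $N$.

By Lemma 3.1(ii),
$$\alpha_jG_j=\alpha_j^2d_j^TAd_j\ge\|y_j\|^2\ge G_j+G_{j+1}.$$
Hence $G_j\le4SN$ for $0\le j\le N$, and

$$\|h_j\|^2\ge2\lambda_1E_j-\lambda_1\xi_j^2\ge1-8SN\eta. \tag{4.3}$$

So $G_j$, $\|h_j\|$ and $\alpha_j$ are moderate. Since $g_{j+1}^Ty_j\ge G_{j+1}$, so is $g_{j+1}^Ty_j$. By (2.2),
$$\frac{g_{j+1}^Ty_j}{\|g_{j+1}\|\|d_j\|}\le\sqrt{T_{j+1}}\le\frac{g_{j+1}^Ty_j}{\gamma\|g_{j+1}\|\|d_j\|}.$$
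The upper bound makes $\|d_j\|$ moderate for $j\ge1$. The lower bound then makes $T_j$ moderate for $j\ge2$. For fixed $N$ and $1\le j<N$, using $g_{j+1}^Td_j=0$, we also have
$$\zeta_j^2=\frac{G_j}{\alpha_j}+O(\eta),\qquad g_{j+1}^Ty_j=\alpha_j\xi_{j+1}\zeta_j+O(\eta)=\alpha_jm_j\|h_j\|^2+O(\eta).$$
Thus $v_j$, $c_j$ and $T_j$ are moderate for $2\le j<N$. By (3.1), these states lie in a compact subset of $\mathcal P$ that depends only on $N$.

Let $\eta\to0$ along a subsequence. By Lemma 3.2, the states converge to an orbit $s_2,\dots,s_{N-1}$ of $\Phi$, and $\alpha_jG_j/\|h_j\|^2\to(a_j+c_j)^2$. From (3.4), (4.2) and (4.3),

$$\sum_{j=3}^{N-2}(c_{j-1}+c_j)^2\le(4S-\delta)N. \tag{4.4}$$

Now let $N\to\infty$. Let $X$ and $Y$ be the geometric means of $c_j^2$ and $\gamma T_j$ over $3\le j\le N-2$. Shifting the index changes the geometric mean of a moderate sequence by a factor $1+o(1)$. Hence (4.4) and the arithmetic-geometric mean inequality give

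$$X\le S-\delta/4+o(1). \tag{4.5}$$

By (3.3) and (3.4),
$$T_{j+1}(1+\gamma T_j)^2=(1+\chi_j)c_j^2,\qquad c_jc_{j+1}=1+\frac{1+c_j^2}{\gamma T_j}.$$
The geometric mean of $1+\chi_j$ is $1+o(1)$ by Lemma 3.3. The geometric mean of a sum of positive sequences is at least the sum of their geometric means. Therefore
$$Y(1+Y)^2\le\gamma X+o(1),\qquad 1+\frac{1+X}{Y}\le X+o(1).$$
The first inequality, with (4.1) and (4.5), gives $Y<\psi$ for large $N$. The second then gives $X\ge(\psi+1)/(\psi-1)-o(1)$. This contradicts (4.5). □

The constant $S$ belongs to the fixed point
$$s_*=\big(\sqrt{\psi/\gamma},\ \sqrt S,\ 0\big)$$
of $\Phi$, at which $V(s_*)=2S$. It describes a zigzag with $\beta_k=1/\psi$. In the coordinates $z=(\log(u/u_*),\log(c/c_*))$, the restriction of $\Phi$ to $\chi=0$ has at $s_*$ the Jacobian

$$J=\begin{pmatrix}-\dfrac{2\psi}{1+\psi}&1\\[2mm]-\dfrac4{1+\psi}&\dfrac2\psi-1\end{pmatrix},\qquad \det J=\frac{2\psi}{1+\psi}>1.$$

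Since $1<\psi<4/3$, we have $|\operatorname{tr}J|<1$. The eigenvalues are therefore nonreal, with modulus $\mu>1$. The zigzag is unstable, and we must show that some run with $d_1=-g_1$ nevertheless stays near it.

Choose a norm with $|Jz|=\mu|z|$, and consider the cylinders
$$W=\{|z|\le r,\ 0\le\chi\le r^2\},\qquad W'=\{|z|\le r,\ 0\le\chi\le2r^2\}.$$
The *bottom* and *top* of $W$ are its faces $\chi=0$ and $\chi=r^2$.

**Lemma 4.1.** *For every sufficiently small $r>0$, there is a compact set $\mathcal C\subset W$ with two properties.*

*(i) It meets every connected subset of $W$ that meets both the bottom and the top.*

*(ii) There are continuous maps $\pi:\mathcal C\to\Sigma$ and $\ell:\mathcal C\to\mathbb N$ with $\Phi^{\ell(s)}(\pi(s))=s$.*

*Proof.* A point with $c>u>0$ and $Q\le1$ has the preimage $\Phi^{-1}(s)=(u_-,c_-,\chi_-)$ given by
$$c_-=\frac{1+cu}{c-u},\quad \chi_-=\chi(1+u^{-2}),\quad T_-=\frac{1+u^2}{\gamma u(c-u)},\quad u_-=\sqrt{\frac{T_-(1-Q)}{1+\chi_-}}.$$
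If $Q=1$, this preimage lies in $\Sigma$. Call a point *regular* if $c>u>0$ and $Q<1$. This is an open condition in $\mathcal D$, and it implies $u_->0$.

For $s\in W$, let $j(s)$ be the first $j\ge0$ for which $s'=\Phi^{-j}(s)$ is not regular. As $\mu>1$, for small $r$ the map $\Phi^{-1}$ sends the bottom into itself, so $j=\infty$ there. By Lemma 3.3, $j$ is bounded on the top. Fix $N$ with $j+1<N$ on the top, and let
$$\mathcal C=\{s\in W: j(s)\le N,\ Q(s')=1\}.$$
Put $\iota(s)=j(s)+1$ if $s'$ exists and has $c\le u$, and $\iota(s)=j(s)$ otherwise. We examine a neighborhood of a point $s\in W$.

**Case I:** $j(s)>N$, or $j(s)\le N$ and $s'$ has $Q>1$ or $c<u$. These conditions persist near $s$. So $\min\{\iota,N\}$ is constant near $s$, and no nearby point lies in $\mathcal C$.

**Case II:** $j(s)\le N$ and $s'$ has $c=u$. Note that $\chi>0$ at $s'$. A point near $s'$ either has $c\le u$ or is regular. In the second event, its preimage has $c_-\asymp(c-u)^{-1}$, $u_-\asymp(c-u)^{-1/2}$ and $\chi_-\asymp1$, and hence $Q>1$. In both events the corresponding point of $W$ has $\iota=j(s)+1$ and is not in $\mathcal C$.

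**Case III:** $s\in\mathcal C$. A regular point near $s'$ has a preimage with $u_-$ near zero and $c_-,\chi_-\asymp1$, and hence with $Q>1$. So all nearby points of $\mathcal C$ have the same value of $j$.

By Cases I and II, $\mathcal C$ is closed and $\min\{\iota,N\}$ is locally constant on $W\setminus\mathcal C$. This function equals $N$ on the bottom and is smaller on the top, which proves (i). Case III proves (ii), with $\ell=j+1$ and $\pi(s)=\Phi^{-\ell(s)}(s)$. □

We also use the following theorem of Browder [20]. If $D\subset\mathbb R^2$ is nonempty, compact and convex, $I$ is a compact interval, and $H:D\times I\to D$ is continuous, then $\{(z,\chi):H(z,\chi)=z\}$ contains a connected set whose projection onto $I$ is all of $I$.

**Theorem 4.2.** *For every $\delta>0$ there are $\eta_2,\theta>0$ with the following property. If $A$ has an eigenvalue $\lambda\in[\lambda_1/\eta_2,\eta_2\lambda_n]$, then there is a point $x_1$, different from the minimizer, from which the exact line search gives*
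$$E_k\ge\theta\,e^{-(4S+\delta)k/\kappa}E_1,\qquad k\ge1.$$

*Proof.* Restrict again to $A=\operatorname{diag}(\lambda_1,\lambda,L)$, and write $\eta=\eta_2$. On $W'$ we have $z(\Phi(s))-Jz(s)=O(r^2)$. Fix $r$ so small that Lemma 4.1 applies, $W'\subset\mathcal P$, and on $W'$

$$|z(\Phi(s))-Jz(s)|\le\tfrac14(\mu-1)r,\qquad \chi(\Phi(s))<2r^2,\qquad V(s)\le2S+\delta/4. \tag{4.6}$$

We attach a run to each $s\in\mathcal C$. Write $\pi(s)=(0,c,\chi)$, put $\tau=c\sqrt{\chi/(1+c^2)}$, and start from
$$g_1=\Big(\tau,\ 1,\ \frac{\lambda\tau}{Lc\sqrt{1+\tau^2}}\Big).$$
Then $\alpha_1\lambda=1+\tau^2+O(\eta)$ and
$$g_2=\big(\tau,-\tau^2,-\tau\sqrt{1+\tau^2}/c\big)+O(\eta),\qquad\beta_2=G_2/G_1=\chi+O(\eta).$$
By (3.2), $s_2=\pi(s)+O(\eta)$. Let $t_i(s)$ be the state of this run at iteration $2+\ell(s)+i$. The function $\ell$ is bounded and locally constant. By Lemma 3.2, $t_0$ is therefore defined and continuous on $\mathcal C$, and $t_0(s)=s+O(\eta)$ uniformly.

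Let $F_i$ be the set of $s\in\mathcal C$ with $t_0(s),\dots,t_i(s)\in W'$. By induction, $F_i$ is closed and $t_{i+1}$ is defined and continuous on it. Put
$$e_{-1}(s)=z(t_0(s))-z(s)\ \text{ on }\mathcal C,\qquad e_i(s)=z(t_{i+1}(s))-Jz(t_i(s))\ \text{ on }F_i.$$
For small $\eta$, Lemma 3.2 and (4.6) give $|e_{-1}|\le r/2$ and $|e_i|\le(\mu-1)r/2$ for all $i\ge0$. They also give $\chi(t_0)\le2r^2$ on $\mathcal C$ and $\chi(t_{i+1})\le2r^2$ on $F_i$.

By Tietze's theorem and a radial retraction, extend each $e_i$ continuously to $W$ with the same bound. As in the Lyapunov-Perron method, define
$$H=-e_{-1}-\sum_{i\ge0}J^{-i-1}e_i.$$
This map is continuous on $W$, and $|H|\le r$. By Browder's theorem, the solutions of $H(s)=z(s)$ contain a connected set joining the bottom and the top. By Lemma 4.1, one solution $s$ lies in $\mathcal C$.

For this $s$, we claim that for all $j\ge0$,
$$s\in F_j\qquad\text{and}\qquad z(t_j)=-\sum_{i\ge j}J^{j-i-1}e_i(s).$$
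The right side has norm at most $r/2$, so the formula and the bound on $\chi$ imply $t_j\in W'$. For $j=0$, the formula is the equation $H(s)=z(s)$. If the claim holds for $j$, then $z(t_{j+1})=Jz(t_j)+e_j(s)$, which gives it for $j+1$.

The run thus stays in $W'$ after a bounded number of steps. All its states from $s_2$ on lie in a compact subset of $\mathcal P$ independent of $A$. Moreover, $\hat g_2$ is bounded away from zero, while $\hat d_2$ and $\lambda_1E_1$ are bounded. Lemma 3.5 with $l=2$ and (4.6) give the result for small $\eta$. □

Theorem 4.1, together with Theorem 4.2 for $\lambda=\lambda_{n-1}$, gives the sharp rate.

**Corollary 4.1.** *Let $R(A)=\sup_{x_1}\limsup_{k\to\infty}E_k^{1/k}$ under the exact line search. If $\lambda_1/\lambda_{n-1}\to0$ and $\lambda_{n-1}/\lambda_n\to0$, then, uniformly in $n$,*
$$-\kappa\log R(A)\to4S.$$
*For RMIL, SRMIL and SMRMIL, the limit is $4\psi^7\approx28.64$.*

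The corresponding limit for steepest descent is $4$.

## 5. Image denoising problems

The lower bounds of Theorems 3.1 and 4.2 need no gap in the spectrum, so they apply to the matrices of image restoration. The functional of Cai, Chan and Morini [21], used in [12], is twice the sum of $\varphi_\alpha(t)=\sqrt{t^2+\alpha}$ over the differences $t$ between neighboring pixels, at least one of which is marked as noisy. The unmarked pixels are held fixed.

Suppose that the marked pixels form an $M\times M$ block inside a region of constant intensity. At the minimizer, the Hessian is $2\alpha^{-1/2}$ times the five-point Dirichlet Laplacian, whose eigenvalues are
$$4\sin^2\frac{i\pi}{2M+2}+4\sin^2\frac{j\pi}{2M+2},\qquad1\le i,j\le M.$$

**Corollary 5.1.** *There is $\theta>0$ such that the following holds for all sufficiently large $M$. On the quadratic Taylor model of this problem at its minimizer, RMIL, SRMIL and SMRMIL with the exact line search have a starting point for which $E_k\le\epsilon E_1$ requires*
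$$k\ge\frac{M^2}{71}\log\frac\theta\epsilon.$$

*Proof.* We have $\kappa\sim4M^2/\pi^2$. The eigenvalue $\lambda$ with $i=j=\lfloor\sqrt M\rfloor$ satisfies $\lambda_1/\lambda\to0$ and $\lambda/\lambda_n\to0$. Apply Theorem 4.2 with a small $\delta$, and note that $\pi^2\psi^7<71$. □

On the same model, PRP with the exact line search needs only $O(M\log(1/\epsilon))$ iterations from any starting point.

## 6. Conclusions

The denominator $\|d_{k-1}\|^2$ makes global convergence easy to prove, but it removes the worst-case acceleration of conjugate gradients. With exact or sufficiently accurate line searches, every method in the family (2.1)–(2.2) has worst-case complexity $\Theta(\kappa\log(1/\epsilon))$ on ill-conditioned quadratics. Under the exact line search, one sufficiently large eigenvalue causes this slowdown for almost every fixed initial gradient, provided the other eigenvalues are not all equal. In the regime of Corollary 4.1, the worst-case gain of RMIL over steepest descent is the factor $\psi^7$.

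The results have several limitations. The constants $C$ and $\eta_0$ come from compactness and are not explicit. The lower bounds do not cover Armijo backtracking, or every implementation of a loose Wolfe search. The statement for almost every initial gradient and the upper bound with the constant $\psi^7$ are proved only for a single large eigenvalue. It remains open whether $\psi^7$ is also the worst-case gain over all quadratics as $\kappa\to\infty$, and how the methods typically behave when several eigenvalues are large.
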